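\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,bm}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bR}{\bm{R}}
\newcommand{\br}{\bm{r}}
\newcommand{\bT}{\bm{T}}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of Rank-Likelihood Posterior Consistency in Nonparanormal Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a nonparanormal graphical model, the variables become jointly normal after unknown increasing transformations, and the rank-likelihood yields a posterior distribution for the inverse correlation matrix that is free of these transformations. Mulgrave and Ghosal showed that, in fixed dimension, this posterior is strongly consistent at almost every matrix. Their proof reconstructs the latent normal sample from the infinite sequence of ranks and then appeals to Doob's theorem. We give a short, self-contained proof that needs neither step. It rests on the fourth moment of a binomial distribution and on Bayes' formula over a finite sample space. A separate short argument shows that the exceptional set is empty, so that sparse matrices are covered as well.
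\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A graphical model records which variables are conditionally independent given the rest. For a normal vector, this information is the pattern of zeros of the precision matrix. The nonparanormal model \citep{liu2009} keeps this interpretation for non-normal data by asking for normality only after each variable has undergone an unknown increasing transformation. Such transformations preserve ranks, so the distribution of the ranks can serve as a likelihood for the inverse correlation matrix alone \citep{hoff2007}.

\citet{mulgrave2018} proved that, for any prior with an almost everywhere positive density, the resulting posterior is strongly consistent at Lebesgue almost every matrix. Following \citet{gu2009}, they approximate population quantiles by normalized ranks in mean square, pass to a subsequence to show that every latent normal variable is measurable with respect to the infinite sequence of ranks, and recover the correlation matrix by the strong law of large numbers. The convergence of the posterior itself is then supplied by the theorem of \citet{doob1949}, and hence by martingale convergence; see \citet{miller2018} for a full account of that theorem. Doob's argument also underlies the rank-likelihood results of \citet{murray2013} for Gaussian copulas and of \citet{feldman2026} for deep generative copulas with continuous margins. In a different direction, \citet{nazari2026} study contraction in probability for a horseshoe prior on directed graphs of growing dimension, using sieves, entropy bounds and a general theorem on posterior rates.

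We prove the theorem of Mulgrave and Ghosal directly, by an inequality at each fixed sample size. Pair off the observations. The number of pairs that two variables order in opposite ways is binomial, and its success probability determines the correlation. Under the prior, the true parameter and a posterior draw have the same conditional distribution given the ranks. Both are therefore close to the same binomial estimate, and so to each other.

The ingredients are classical. The success probability is due to \citet{sheppard1899}. It gives the relation between correlation and Kendall's tau, which \citet{liu2012} used for estimation in the nonparanormal model. Splitting a sample into disjoint pairs is a device of \citet{hoeffding1963}. The symmetry between the truth and a posterior draw is familiar, for instance from the analysis of posterior sampling by \citet{russo2014}, and \citet{kleijn2021} derives posterior concentration from Bayes' formula and prior-averaged errors of tests. Our contribution is to combine these ideas into a proof for the rank-likelihood that dispenses with both the reconstruction of the latent sample and Doob's theorem.

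Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:consistency} contains the theorem and its complete proof. Section~\ref{sec:every}, which is not needed for that proof, extends consistency to every matrix in the support of the prior.

\section{Model and Prior}
\label{sec:model}

\subsection{Rank-Likelihood}

Fix $p\ge 2$. The parameter space $\mathcal{P}$ consists of the inverses $\bPsi=\bm{C}^{-1}$ of positive definite $p\times p$ correlation matrices $\bm{C}=(\!(C_{jk})\!)$. The observations $\bm{X}_1,\bm{X}_2,\ldots$ are independent and identically distributed, and for some increasing functions $H_1,\ldots,H_p$,
$$
(Y_{i,1},\ldots,Y_{i,p})=(H_1(X_{i,1}),\ldots,H_p(X_{i,p}))\sim \N_p(\mathbf{0},\bm{C}).
$$
Let $\bR_n$ be the $n\times p$ array of ranks of the first $n$ observations, computed separately for each variable. Almost surely there are no ties, and $\bR_n$ is also the array of ranks of the $Y$'s. The law of the sequence $(\bR_n)$ therefore does not depend on $H_1,\ldots,H_p$, and we write $P_{\bPsi}$ and $\E_{\bPsi}$ for probability and expectation. The rank-likelihood is
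$$
L_n(\br\mid\bPsi)=P_{\bPsi}(\bR_n=\br).
$$
It is positive for each of the $(n!)^p$ possible arrays $\br$, being the integral of a normal density over a nonempty open set.

\subsection{Prior and Posterior}

Let the prior $\Pi$ be a Borel probability measure on $\mathcal{P}$, and put $M_n(\br)=\int L_n(\br\mid\bPsi)\,\Pi(d\bPsi)$. The posterior $\Pi(\cdot\mid\br)$ is defined by Bayes' formula,
\begin{equation}
\label{eq:bayes}
L_n(\br\mid\bPsi)\,\Pi(d\bPsi)=M_n(\br)\,\Pi(d\bPsi\mid\br).
\end{equation}
We write $\nu$ for Lebesgue measure on $\mathcal{P}$, say in the coordinates $(C_{jk}:j<k)$; the choice of coordinates plays no role. Neighborhoods are understood to be Borel sets.

\section{Posterior Consistency}
\label{sec:consistency}

The last assertion of the following theorem is Theorem~6.1 of \citet{mulgrave2018}.

\begin{theorem}
\label{thm:main}
For $\Pi$-almost every $\bPsi_0$, and whatever the transformations $H_1,\ldots,H_p$, every neighborhood $\mathcal{U}_0$ of $\bPsi_0$ satisfies
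\begin{equation}
\label{eq:consistency}
\lim_{n\to\infty}\Pi(\mathcal{U}_0\mid\bR_n)=1\quad\text{a.s. }[P_{\bPsi_0}].
\end{equation}
In particular, if $\Pi$ has a density with respect to $\nu$ that is positive almost everywhere, then this holds for $\nu$-almost every $\bPsi_0$.
\end{theorem}

\begin{proof}
Let $n\ge2$ and $m=\lfloor n/2\rfloor$. For $j<k$, let $T_{jk}$ be the fraction of indices $i\le m$ for which $Y_{2i,j}-Y_{2i-1,j}$ and $Y_{2i,k}-Y_{2i-1,k}$ have opposite signs. The vector $\bT=(T_{jk})$ is a function $\bT(\bR_n)$ of the ranks. The two differences are jointly distributed as $\bm{u}'\bm{Z}$ and $\bm{v}'\bm{Z}$, where $\bm{Z}\sim\N_2(\mathbf{0},2\bm{I})$ and $\bm{u},\bm{v}$ are unit vectors at angle $\arccos C_{jk}$. Their signs differ when $\bm{Z}$, whose direction is uniform, falls in one of two opposite sectors of that angle. Hence $mT_{jk}$ is binomial with $m$ trials and success probability
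$$
\theta_{jk}=\pi^{-1}\arccos C_{jk}.
$$
Write $\bth$ and $\bth_0$ for the vectors $(\theta_{jk})$ belonging to $\bPsi$ and $\bPsi_0$, and $\|\cdot\|$ for the maximum norm. When the fourth power of a sum of $m$ independent centered indicators is expanded, at most $3m^2$ terms have nonzero mean, and each is at most $1$. Thus, for every $\bPsi$,
\begin{equation}
\label{eq:moment}
\E_{\bPsi}\|\bth-\bT\|^4\le 3p^2/m^2 .
\end{equation}

Let $W_n(\bPsi_0)=\int\|\bth-\bth_0\|^4\,\Pi(d\bPsi\mid\bR_n)$. Using \eqref{eq:bayes} for both equalities below, and the bound $\|\bth-\bth_0\|^4\le 8\|\bth-\bT(\br)\|^4+8\|\bth_0-\bT(\br)\|^4$ between them, we get
\begin{equation}
\label{eq:key}
\begin{aligned}
\int\E_{\bPsi_0}W_n(\bPsi_0)\,\Pi(d\bPsi_0)
&=\sum_{\br}M_n(\br)\iint\|\bth-\bth_0\|^4\,\Pi(d\bPsi\mid\br)\,\Pi(d\bPsi_0\mid\br)\\
&\le 16\sum_{\br}M_n(\br)\int\|\bth-\bT(\br)\|^4\,\Pi(d\bPsi\mid\br)\\
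&=16\int\E_{\bPsi}\|\bth-\bT\|^4\,\Pi(d\bPsi).
\end{aligned}
\end{equation}
By \eqref{eq:moment}, this is summable in $n$. So for $\Pi$-almost every $\bPsi_0$ we have $\E_{\bPsi_0}\sum_n W_n(\bPsi_0)<\infty$, and hence $W_n(\bPsi_0)\to0$ a.s. $[P_{\bPsi_0}]$.

Since $C_{jk}=\cos(\pi\theta_{jk})$, the matrix $\bPsi$ is a continuous function of $\bth$, so $\mathcal{U}_0$ contains $\{\bPsi:\|\bth-\bth_0\|<\epsilon\}$ for some $\epsilon>0$. Markov's inequality gives $\Pi(\mathcal{U}_0^c\mid\bR_n)\le\epsilon^{-4}W_n(\bPsi_0)$, which proves \eqref{eq:consistency}. If the prior density is positive almost everywhere, every $\Pi$-null set is $\nu$-null.
\end{proof}

Inequality \eqref{eq:moment} takes the place of the rank approximation, the subsequence argument and the strong law in the earlier proof, and inequality \eqref{eq:key} takes the place of Doob's theorem. The fourth power is chosen only to make the bound summable. No $\sigma$-field of the infinite sequence of ranks is introduced, and the only tool from measure theory is the interchange of sums and integrals of nonnegative functions.

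In computation, the prior is often placed on an unrestricted precision matrix $\bOm$. The ranks identify only its standardized form $\bPsi=\bm{A}\bOm\bm{A}$, where $\bm{A}$ is the diagonal matrix of standard deviations under $\bOm^{-1}$, and Theorem~\ref{thm:main} applies to the induced prior on $\bPsi$. If $\bOm$ has an almost everywhere positive density on the set of all positive definite matrices, the preimage of the exceptional set is Lebesgue null. The posterior of $\bPsi$ is then consistent for almost every true value of $\bOm$.

\section{Removal of the Exceptional Set}
\label{sec:every}

The matrices with at least one zero entry form a $\nu$-null set, so an almost everywhere statement may omit every graph with a missing edge. The same statistic $\bT$ closes this gap. We follow the testing approach of \citet{schwartz1965}, in the form used by \citet{kleijn2021}, where a bound under the marginal distribution $M_n$ is transferred to the true distribution. For ranks, scale invariance makes the transfer a pointwise inequality.

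\begin{theorem}
\label{thm:every}
Suppose that every neighborhood of $\bPsi_0\in\mathcal{P}$ has positive prior probability. Then, for every neighborhood $\mathcal{U}_0$ of $\bPsi_0$, there is a $b>0$ such that $\E_{\bPsi_0}\Pi(\mathcal{U}_0^c\mid\bR_n)=O(e^{-bn})$, and \eqref{eq:consistency} holds. In particular, a prior with an almost everywhere positive density gives consistency at every $\bPsi_0\in\mathcal{P}$.
\end{theorem}

\begin{proof}
Keep the notation of the preceding proof. Choose $\epsilon>0$ with $\{\bPsi:\|\bth-\bth_0\|<2\epsilon\}\subset\mathcal{U}_0$, put $\delta=\epsilon^2/(2p)$, and let
$$
\mathcal{B}=\{\bPsi\in\mathcal{P}: e^{-\delta}\bPsi_0\prec\bPsi\prec e^{\delta}\bPsi_0\},
$$
where $\prec$ is the positive definite ordering. This is a neighborhood of $\bPsi_0$, so $\Pi(\mathcal{B})>0$. For $\bPsi\in\mathcal{B}$, the matrix $\bOm=e^{-\delta}\bPsi$ satisfies $\bOm\prec\bPsi_0$ and $\det\bOm\ge e^{-2p\delta}\det\bPsi_0$. The density of $\N_p(\mathbf{0},\bOm^{-1})$ is therefore everywhere at least $e^{-p\delta}$ times that of $\N_p(\mathbf{0},\bPsi_0^{-1})$. Rescaling a sample leaves its ranks unchanged, so the precision matrices $\bOm$ and $\bPsi$ give the same distribution of ranks. Hence $L_n(\br\mid\bPsi)\ge e^{-np\delta}L_n(\br\mid\bPsi_0)$, and integrating over $\mathcal{B}$ gives
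\begin{equation}
\label{eq:domination}
L_n(\br\mid\bPsi_0)\le \frac{e^{n\epsilon^2/2}}{\Pi(\mathcal{B})}\,M_n(\br)\quad\text{for all }\br .
\end{equation}

The inequality of \citet{hoeffding1963} states that a binomial variable $S$ with $m$ trials and success probability $q$ satisfies $\Pr(|S/m-q|\ge\epsilon)\le2e^{-2m\epsilon^2}$. With $a_n=p^2e^{-(n-1)\epsilon^2}$, a union bound over $j<k$ gives $P_{\bPsi}(\|\bth-\bT\|\ge\epsilon)\le a_n$ for every $\bPsi$. By \eqref{eq:bayes}, the function $g_n(\br)=\Pi(\|\bth-\bT(\br)\|\ge\epsilon\mid\br)$ then satisfies $\sum_{\br}M_n(\br)g_n(\br)\le a_n$. The triangle inequality shows that
$$
\Pi(\mathcal{U}_0^c\mid\br)\le\mathbf{1}\{\|\bth_0-\bT(\br)\|\ge\epsilon\}+g_n(\br).
$$
Taking expectations and applying \eqref{eq:domination} to the second term, we obtain
$$
\E_{\bPsi_0}\Pi(\mathcal{U}_0^c\mid\bR_n)\le a_n+\frac{e^{n\epsilon^2/2}}{\Pi(\mathcal{B})}\,a_n=O(e^{-n\epsilon^2/2}).
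$$
This bound is summable, so \eqref{eq:consistency} follows.
\end{proof}

Theorem~\ref{thm:every} applies to the horseshoe prior used in the sampler of \citet{mulgrave2018}, for each fixed value of its tuning constant. Under that prior, the regression coefficients and residual variances of the Cholesky decomposition have a positive joint density, and the map from these quantities to $\bPsi$ is continuous and onto $\mathcal{P}$. Every nonempty open subset of $\mathcal{P}$ thus has positive prior probability, and the posterior of $\bPsi$ is consistent whatever the true graph.

\end{document}
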